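# Near-Minimax Predictive Inference for Missing Outcomes by Binning Without the Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction sets for multiple outcomes missing at random when the propensity score is unknown. Binning the features breaks the missing-at-random property. The pro-CP procedure of Lee, Dobriban and Tchetgen Tchetgen repairs this by binning an estimate of the propensity score. For a $\beta$-Hölder propensity score on $[0,1]^d$, its coverage bound then loses $(\log N/N)^{\beta/(2\beta+d)}$, where $N$ is the sample size.

We give a polynomial-time procedure that averages over partitions computed from the features alone. Suppose that $d\ge2$, $\beta\le2$, the propensity score has a known positive lower bound, and the nonconformity scores have no ties. Then the number of uncovered missing outcomes, divided by $N$, has mean absolute deviation
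$$O\big((\log N/N)^{\beta/d}+N^{-1/2}\big)$$
from its nominal value. This holds conditionally on arbitrary features and outcomes, with the expectation taken over the missingness indicators. For features on a grid, no rule that thresholds the score can improve this rate, apart from the logarithm.

The construction rests on a balancing principle. For every feature distribution on the cube, $K$ randomized bins reduce the average violation of missingness at random to $O(K^{-2/d})$, simultaneously for all outcome distributions and all propensity scores with a Lipschitz gradient. For uniform features this order is optimal, and deterministic bins cannot improve on $K^{-1/d}$.

## 1 Introduction

Consider $N$ individuals whose features are all recorded, but whose outcomes are observed only with a feature-dependent probability, the *propensity score*. We would like prediction sets that cover a fraction $1-\alpha$ of the missing outcomes. A natural approach is to place the individuals in bins, and let the observed outcomes in each bin stand in for the missing ones.

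Lee, Dobriban and Tchetgen Tchetgen (2024), henceforth LDT, point out that outcomes missing at random given the features need not be missing at random given the bin. Their pro-CP procedure bins the log-odds of the propensity score, and calibrates one threshold for a whole batch of missing outcomes. This approach has two costs:

1. The coverage bound deteriorates linearly in the width of the bins. LDT prove a matching lower bound for fixed partitions, and ask what an optimal binning scheme is.
2. An unknown propensity score must be estimated, and the bound pays its sup-norm estimation error. Under $\beta$-Hölder smoothness and the usual conditions for local polynomial regression, this is of order $(\log N/N)^{\beta/(2\beta+d)}$.

We determine how far these costs can be reduced when coverage is measured over the batch. When the threshold is shared, errors from different bins can cancel, even if the outcomes are arbitrary. To obtain this cancellation, we assign each individual to several overlapping bins whose centroids average to that individual's own feature vector, up to a second-order error.

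The difficulty is to construct such bins when the features have no smooth density. For instance, suppose the features form small, well-separated clusters. Every bin inside a cluster pulls its members toward the middle, so some bins must reach across clusters to pull them back. We find suitable bins by adding an adaptively chosen offset to each feature vector before binning.

### 1.1 Main contributions

1. **Second-order balance for every feature distribution.** For any distribution on $[0,1]^d$, there is a randomized scheme with $K=L^d$ bins whose imbalance is $O(K^{-\beta/d})$ for every $\beta$-Hölder propensity score with $\beta\le2$ (Lemma 1 and Theorem 1). The scheme does not use the propensity score. For uniform features, even linear propensity scores force imbalance of order $K^{-2/d}$ for randomized bins, and $K^{-1/d}$ for deterministic bins.

2. **A procedure with a finite-sample guarantee.** For $d\ge2$, we construct balanced partitions of any finite set of features by repeated sorting (Proposition 1). The resulting threshold is a quantile of the observed scores with nonnegative weights. Its coverage error is $O((\log N/N)^{\beta/d}+N^{-1/2})$ when the propensity score is $\beta$-Hölder, $\beta\le2$, with a known positive lower bound, and the scores have no ties (Theorem 2). The procedure does not need to know $\beta$.

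3. **A matching lower bound.** For features on a grid, every threshold rule has worst-case error at least of order $N^{-\beta/d}+N^{-1/2}$, whether or not it uses bins (Theorem 3).

Our guarantee concerns realized coverage, conditionally on all features and outcomes. The guarantee of LDT concerns expected coverage, conditionally on the missingness indicators and the test bins. Neither implies the other.

### 1.2 Problem setting

Fix features $x_1,\dots,x_N\in[0,1]^d$ and outcomes $Y_1,\dots,Y_N$. The observation indicators are independent, with
$$A_i\sim\mathrm{Bernoulli}(p_i),\qquad \eta\le p_i\le1,$$
where $\eta>0$ is known and the $p_i$ are not. We see $Y_i$ only if $A_i=1$. If $(X_i,A_i,Y_i)$ are i.i.d. and $Y$ is missing at random, this model holds conditionally on $(X_i,Y_i)_{i\le N}$, with $p_i=p(X_i)$ for the propensity score $p$.

Let $s$ be a fixed score function, and write $S_i=s(x_i,Y_i)$. We consider prediction sets $\widehat C(x)=\{y:s(x,y)\le\hat q\}$. The number of missing outcomes is $m=\sum_i(1-A_i)$.

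### 1.3 Related work

**Prediction under covariate shift.** Weighted conformal prediction requires the likelihood ratio (Tibshirani et al., 2019). Lei and Candès (2021) and Yang et al. (2024) analyze estimated ratios. Pournaderi (2026) and Isaev et al. (2026) give upper and lower bounds for threshold calibration when the ratio is known. Gibbs et al. (2025) obtain marginal coverage over a linear class of shifts, using thresholds that vary with the features. With a single partition, our threshold is essentially the group-weighted conformal threshold of Bhattacharyya and Barber (2024), who assume that the shift is constant within groups.

**Subclassification and matching.** Subclassification goes back to Cochran (1968) and Rosenbaum and Rubin (1984). Wang and Zhou (2016) obtain root-$N$ consistency with $K\gg\sqrt N$ propensity strata, which reflects a first-order bias. Ou and Nabi (2026) and Liu (2026) study the bias caused by discretizing variables. Nearest-neighbor matching has a bias term of order $N^{-1/d}$ (Abadie and Imbens, 2006).

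Rates of the form $N^{-\beta/d}$ are familiar from fixed-design variance estimation (Wang et al., 2008). They also arise for local polynomial estimators of functionals when the design density is bounded above and below (McClean et al., 2024). Faster rates are possible under random designs with a sufficiently smooth density (Robins et al., 2009, 2017). We are not aware of an earlier procedure for missing outcomes that attains the exponent $\beta/d$ for $\beta>1$ with no condition on the features or the outcomes.

**Averaged partitions.** Averaging partitions is a known way to obtain second-order bias under a smooth density. Examples are averaged shifted histograms (Scott, 1985) and random forests (Arlot and Genuer, 2014; Mourtada et al., 2020). Dual quantization (Pagès and Wilbertz, 2012) rounds a point without bias to a grid, but the grid points need not be the centroids of their bins. We need both properties, approximately, under an arbitrary distribution.

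**Techniques.** The change of variables $x\mapsto x+u$ below is that of Minty (1962). Our algorithm applies projected online gradient ascent (Zinkevich, 2003) to a game, in the manner of Freund and Schapire (1999). Its update resembles error diffusion in image processing (Floyd and Steinberg, 1976).

### 1.4 Notations

We write $[N]=\{1,\dots,N\}$, and $x^{(j)}$ for the $j$-th coordinate of $x$. For $g$ on $[0,1]^d$ and $0<\beta\le1$, the norm $\|g\|_\beta$ is the smallest $M$ such that $|g|\le M$ and $|g(x)-g(x')|\le M|x-x'|^\beta$. For $1<\beta\le2$, it is the smallest $M$ such that $|g|\le M$, $|\nabla g|\le M$ and $|\nabla g(x)-\nabla g(x')|\le M|x-x'|^{\beta-1}$. Subscripts on constants indicate their dependence.

## 2 Main results

### 2.1 Inferential target

A threshold $t$ leaves
$$G(t)=\sum_{i=1}^N(1-A_i)\mathbf 1\{S_i>t\}$$
missing outcomes uncovered. For a level $\alpha\in(0,1)$, we measure the error of a data-dependent threshold by
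$$\mathcal R(\hat q)=\frac1N\,\mathbb E\,\big|G(\hat q)-\alpha m\big|.$$
This penalizes undercoverage and overcoverage in the realized batch. When a constant fraction of the outcomes is missing, it is on the same scale as the error in the realized coverage proportion.

We first study what bins can achieve at the level of distributions. We then give the procedure, its guarantee, and the lower bound. All proofs are in the Appendix.

### 2.2 Second-order balance with randomized bins

#### 2.2.1 Imbalance and drift

Draw an individual from a population $P$, and let $X$ be its feature vector. A *binning scheme* assigns the individual to bin $b\in[K]$ with probability $\kappa_b$, using independent randomness. The probabilities are functions of the features; in a finite population they may also distinguish individuals with equal features. The scheme is *deterministic* if every $\kappa_b$ is zero or one. Let $B$ be the bin, and define
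$$Tg=\sum_b\kappa_b\,\mathbb E[g\mid B=b].$$
Thus $Tg$ is the expected value of $g$ for a second individual drawn from the same bin. The operator $T$ preserves means and is a contraction in $L^1(P)$. Moreover, $\mathbb E\,\mathrm{Cov}(g,h\mid B)=\mathbb E[h(g-Tg)]$.

**Definition 1 (Imbalance and drift).** The *imbalance* of a bounded function $g$ is
$$\Lambda(g)=\sup_{0\le h\le1}\mathbb E\,\mathrm{Cov}(g,h\mid B)=\tfrac12\,\mathbb E|g-Tg|.$$
The *drift* of the scheme is $\delta=\max_{j\le d}\Lambda(X^{(j)})$.

Under missingness at random, $\Lambda(p)$ is the largest value of $\mathbb E\,\mathrm{Cov}(A,\mathbf 1\{Y\in C(X)\}\mid B)$ over all outcome distributions and all sets $C(\cdot)$. It therefore measures the average dependence between missingness and coverage that binning creates. Taking $h=g$ gives
$$\mathbb E\,\mathrm{Var}(g\mid B)\le\Lambda(g)\qquad\text{whenever }0\le g\le1.\tag{1}$$

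The drift depends only on the features, but it controls every smooth propensity score.

**Lemma 1 (Small drift implies balance).** *For every population, every scheme, every $0<\beta\le2$, and all bounded $p$ and $g$ with $\|g\|_\beta<\infty$,*
$$\Lambda(p)\le C_{d,\beta}\,\|g\|_\beta\,\delta^{\beta/2}+\mathbb E|p-g(X)|.$$

#### 2.2.2 Optimal binning

**Theorem 1 (Optimal drift).**

*(a) For every distribution $P$ on $[0,1]^d$ and every integer $L\ge1$, there is a scheme with at most $K=L^d$ bins such that*
$$\delta\le\tfrac14K^{-2/d}.$$

*(b) If $P$ is uniform, every scheme with at most $K$ bins has $\delta\ge K^{-2/d}/18$. Every deterministic one has $\delta\ge K^{-1/d}/11$.*

The constants do not depend on the dimension. The linear propensity score $p(x)=1/4+x^{(j)}/2$ has imbalance $\delta/2$ for the worst coordinate $j$. Hence deterministic bins cannot exploit smoothness beyond $\beta=1$, while randomized bins can exploit it up to $\beta=2$ and no further.

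We give a brief intuition for part (a). The drift is the largest value of $\mathbb E\,\mathrm{Cov}(u^{(j)},X^{(j)}\mid B)$ over coordinates $j$ and functions $u$ with values in $[0,1]^d$. If $u$ were known, we could bin the shifted point $X+u$ on a regular grid. Since
$$\mathrm{Cov}(u^{(j)},X^{(j)}\mid B)\le\tfrac14\mathrm{Var}(X^{(j)}+u^{(j)}\mid B),$$
the covariance would be quadratic in the grid width, however irregular $u$ and $P$ are. An equilibrium argument produces bins that do this for their own worst-case $u$.

**Remark 1.** The proof of part (b) shows that, under uniform features, the individual bins of any scheme remain imbalanced at first order on average. The improvement comes from cancellation across bins. It therefore uses the shared threshold of simultaneous inference, and it does not contradict the lower bound of LDT for fixed partitions.

### 2.3 Predictive inference for arbitrary features

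#### 2.3.1 Constructing the bins

Theorem 1(a) is an existence result. For inference, we use an explicit version that averages several partitions into groups of equal size.

Fix a group size $3\le k\le N$, and let $K=\lfloor N/k\rfloor$. We group the first $Kk$ individuals and set the others aside. Let $m_0$ be the number of missing outcomes among those set aside.

For a group $D$ and a vector $y\in[0,1]^N$, let $m_D$ be the number of missing outcomes in $D$. Let $\bar y_D$ be the mean of $y_i$ over the observed members of $D$, with $\bar y_D=1$ if there are none. Given partitions $\Pi_1,\dots,\Pi_R$ of $[Kk]$, we estimate $H(y)=\sum_i(1-A_i)y_i$ by
$$\widehat H(y)=m_0+\frac1R\sum_{r=1}^R\sum_{D\in\Pi_r}m_D\,\bar y_D.\tag{2}$$

> **Algorithm 1: Prediction with diffusion binning**
>
> **Input:** Features, observation indicators, observed scores, level $\alpha$, group size $k$.
>
> **Step 1:** Set $R=\lceil K^{2/d}\rceil$, and $u_i=(\frac12,\dots,\frac12)$ for $i\in[Kk]$.
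>
> **Step 2:** For $r=1,\dots,R$:
>
> - **Step 2-1:** Sort the points $x_i+u_i$ along the Hilbert curve of $[0,2]^d$, resolved to dyadic cubes of side at most $1/N$. Break ties by index. Cut the list into $K$ consecutive groups of size $k$, and call this partition $\Pi_r$.
> - **Step 2-2:** Let $\bar x_i$ be the mean of the original features in the group of $i$. Replace $u_i$ by $u_i+x_i-\bar x_i$, clipping each coordinate to $[0,1]$.
>
> **Step 3:** Set $\hat q=\inf\{t\in\mathbb R:\widehat H((\mathbf 1\{S_i>t\})_{i\le N})\le\alpha m\}$, with $\inf\emptyset=+\infty$.
>
> **Return:** $\widehat C(x)=\{y:s(x,y)\le\hat q\}$.

The offset $u_i$ accumulates the amount by which individual $i$ has been misrepresented by its groups so far. The partitions depend only on the features, and their construction takes $R\le N$ sorts when $d\ge2$.

The partitions define a binning scheme on the uniform population $[Kk]$: draw $r$ uniformly, and let $B$ record $r$ and the individual's group in $\Pi_r$. We call this the *mixture scheme*.

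**Proposition 1 (Drift of diffusion binning).** *For $d\ge2$ and any features in $[0,1]^d$, the mixture scheme of Algorithm 1 has drift $\delta\le C_dK^{-2/d}$.*

#### 2.3.2 Coverage control

The next lemma transfers balance to the sample. Equal group sizes are important here. They give the first-order error the same coefficient in every partition, so the cancellation survives with groups of only logarithmic size.

**Lemma 2 (Imputation error).** *Let $\Pi_1,\dots,\Pi_R$ be any fixed partitions of $[Kk]$ into groups of size $k\ge3$. Let $\Lambda(p)$ be the imbalance of $(p_i)$ under their mixture scheme. For every $y\in[0,1]^N$,*
$$\big|\mathbb E[\widehat H(y)-H(y)]\big|\le\frac{10N\Lambda(p)}{\eta^3}+2Ne^{-\eta k}+k,\qquad \mathrm{Var}\big(\widehat H(y)-H(y)\big)\le\frac{16N}{\eta}.$$

**Theorem 2 (Coverage of diffusion binning).** *Let $d\ge2$, and run Algorithm 1 with $k=\max\{3,\lceil\eta^{-1}\log N\rceil\}\le N$. Let the features in $[0,1]^d$ be arbitrary, and let the scores be arbitrary and distinct. For every $0<\beta\le2$ and every $g$ with $\|g\|_\beta\le M$,*
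$$\mathcal R(\hat q)\le C_{d,\beta,M,\eta}\left\{\Big(\frac{\log N}{N}\Big)^{\beta/d}+\frac1{\sqrt N}+\frac1N\sum_{i=1}^N|p_i-g(x_i)|\right\}.$$
*If the scores have ties, the same bound holds for the undercoverage $N^{-1}\mathbb E(G(\hat q)-\alpha m)_+$.*

The last term vanishes when the propensity score is $\beta$-Hölder. More generally, the $x_i$ may be summaries of richer covariates, such as several propensity estimates fitted on separate data. It then suffices that some smooth function of them approximates the true propensity score on average.

For $\beta=2$, the following table gives the exponent $c$ in the error bound $N^{-c}$, ignoring logarithms. Its first row refers to the different, bin-conditional guarantee of LDT.

| | $d=3$ | $d=4$ | $d=6$ | $d=10$ |
|---|---|---|---|---|
| pro-CP with an estimated propensity score | $2/7$ | $1/4$ | $1/5$ | $1/7$ |
| Lemma 2 with one Hilbert partition | $1/3$ | $1/4$ | $1/6$ | $1/10$ |
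| Algorithm 1 | $1/2$ | $1/2$ | $1/3$ | $1/5$ |

**Remark 2.** The weights of pro-CP correspond to replacing $\bar y_D$ in (2) by $\{(k-m_D)\bar y_D+m_D\}/k$. This can only raise the threshold. The undercoverage bound therefore also holds when pro-CP's weighted distributions are averaged over our partitions.

#### 2.3.3 Optimality

A *threshold rule* is any measurable, possibly randomized, function of $(x_i,A_i,A_iS_i)_{i\le N}$ with values in $[-\infty,\infty]$.

**Theorem 3 (Lower bound for all threshold rules).** *Let $0<\beta\le2$. Let $x_1,\dots,x_N$ be distinct cell centers of the regular grid on $[0,1]^d$ with $\lceil N^{1/d}\rceil$ cells per side. For every threshold rule $\hat q$, there are distinct scores and a propensity score $p$, with $1/4\le p\le3/4$ and $\|p\|_\beta\le1$, such that*
$$\mathcal R(\hat q)\ge c_{d,\beta,\alpha}\big(N^{-\beta/d}+N^{-1/2}\big).$$

Thus, over arbitrary features and outcomes, Algorithm 1 is minimax up to the factor $(\log N)^{\beta/d}$, for all $\beta\le2$ at once. When $\beta>d/2$, it attains the minimax order $N^{-1/2}$ with no logarithm.

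### 2.4 Use case: treatment effects

Let $A_i$ indicate treatment in an unconfounded study, and let $Y_i=Y_i(1)$. As in LDT, subtracting the observed $Y_i(0)$ from $\widehat C(x_i)$ gives a prediction set for the treatment effect of each untreated individual. The coverage events are unchanged, so Theorem 2 applies.

The same weights also estimate the total of the missing counterfactuals. Suppose that $Y_i(1)\in[0,1]$ and that the propensity score is $\beta$-Hölder, with $d$, $\beta$, $\eta$ and $k$ as in Theorem 2. Lemmas 1 and 2 and Proposition 1 give
$$\frac1N\Big\{\mathbb E\big[\widehat H(Y(1))-H(Y(1))\big]^2\Big\}^{1/2}=O\big((\log N/N)^{\beta/d}+N^{-1/2}\big).$$
In particular, averaging within-group means is root-$N$ consistent for $\beta=2$ and $d\in\{2,3\}$, with no model for the outcomes and no density for the features.

## 3 Discussion

For propensity scores of smoothness at most two, bins built from the features alone attain the minimax coverage error up to a logarithm, in the worst case over features and outcomes.

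Several questions remain. The logarithm comes from the need for almost every group to contain an observed outcome, and we do not know whether it can be removed. Algorithm 1 uses about $K^{2/d}$ partitions, and we have no efficient algorithm for the single $K$-bin scheme of Theorem 1(a). Theorem 1(b) shows that the imbalance of bins saturates at $\beta=2$, so smoother propensity scores call for other methods. Finally, we have not optimized the constants or evaluated the procedure numerically.

## Appendix

## A Proofs

### A.1 Proof of Lemma 1

Since $T$ is an $L^1$ contraction,
$$\Lambda(p)\le\Lambda(g)+\mathbb E|p-g(X)|.\tag{3}$$

Suppose first that $|\nabla g|\le M'$ and that $\nabla g$ is $M'$-Lipschitz. Let $X'$ be the feature vector of a second individual, drawn independently given $B$. By (1),
$$\mathbb E|X'-X|^2=2\sum_j\mathbb E\,\mathrm{Var}(X^{(j)}\mid B)\le2d\delta.$$
Expand $g(X')$ around $X$, and average conditionally on the first individual. This gives
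$$\mathbb E|Tg-g|\le M'\sum_j\mathbb E|TX^{(j)}-X^{(j)}|+\frac{M'}2\,\mathbb E|X'-X|^2\le3dM'\delta.$$

Now let $\|g\|_\beta=M$. By Whitney's extension theorem (Stein, 1970, Chapter VI), $g$ extends to $\mathbb R^d$ with Hölder norm at most $CM$. Convolve the extension with a smooth, even, compactly supported probability kernel at scale $\rho\in(0,1]$. The result $g_\rho$ satisfies $|g-g_\rho|\le CM\rho^\beta$, and its first and second derivatives are bounded by $CM\rho^{\beta-2}$.

By (3) and the previous display, $\Lambda(g)\le CM(\rho^\beta+\rho^{\beta-2}\delta)$. Since $\delta\le1$, we may take $\rho=\sqrt\delta$, or let $\rho\to0$ if $\delta=0$. ∎

### A.2 Proof of Theorem 1

**Part (a), finite support.** Divide $[0,2]^d$ into $K=L^d$ cubes of side $2/L$, with centers $z_1,\dots,z_K$. Consider a game with three players:

1. The first chooses a scheme $\kappa$ to minimize $\mathbb E\sum_b\kappa_b(X)\,\|X+u(X)-z_b\|_\infty$.
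2. The second chooses $c_1,\dots,c_K\in[0,1]^d$ to minimize $\mathbb E\sum_b\kappa_b(X)\,|X-c_b|^2$.
3. The third chooses $u:\mathrm{supp}(P)\to[0,1]^d$ to maximize $\mathbb E\langle u(X),\,X-\sum_b\kappa_b(X)c_b\rangle$.

The strategy sets are compact, convex and finite-dimensional. Each objective is jointly continuous. It is linear in the player's own strategy for the first and third players, and convex for the second. Such a game has a pure Nash equilibrium (Rosen, 1965, Theorem 1). Fix one.

By optimality for the first player, $\|X+u(X)-z_B\|_\infty\le1/L$ almost surely. By optimality for the second, $c_b=\mathbb E[X\mid B=b]$ for every bin of positive probability, so $\sum_b\kappa_bc_b=TX$. By optimality for the third, for each $j$,
$$\mathbb E\big[u^{(j)}(X^{(j)}-TX^{(j)})\big]=\mathbb E\big(X^{(j)}-TX^{(j)}\big)_+=\Lambda(X^{(j)}).$$
Therefore
$$\Lambda(X^{(j)})=\mathbb E\,\mathrm{Cov}(u^{(j)},X^{(j)}\mid B)\le\tfrac14\,\mathbb E\,\mathrm{Var}(X^{(j)}+u^{(j)}\mid B)\le\frac1{4L^2}.$$

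**Part (a), general $P$.** Round $X$ to a finite grid, changing each coordinate by at most $1/n$. Apply the preceding construction to the rounded variable. By (3), the resulting scheme $\kappa^n$ has drift at most $1/(4L^2)+1/n$ under $P$.

Let $c_b^n\in[0,1]^d$ be its centroids under $P$, chosen arbitrarily for empty bins. Along a subsequence, $\kappa_b^n\to\kappa_b$ weak-$*$ in $L^\infty(P)$ and $c_b^n\to c_b$, for every $b$. The limit $\kappa$ is a scheme, and $\mathbb E[\kappa_bX]=c_b\,\mathbb E\kappa_b$. Hence $\sum_b\kappa_b^nc_b^n$ converges weakly in $L^1(P)$ to $TX$, computed for $\kappa$. Weak lower semicontinuity of the norm gives the claim.

**Part (b).** Given $B=b$, the density of $X$ is at most $1/\mathbb P(B=b)$. Its conditional differential entropy therefore satisfies $\mathsf h(X\mid B)\ge-\log K$. By subadditivity, some coordinate has
$$\mathsf h(X^{(j)}\mid B)\ge-\frac{\log K}d.$$
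The Gaussian law maximizes entropy for a given variance, and the Laplace law does so for a given mean absolute deviation. With Jensen's inequality, these facts give
$$\mathbb E\,\mathrm{Var}(X^{(j)}\mid B)\ge\frac{K^{-2/d}}{2\pi e},\qquad \mathbb E\big|X^{(j)}-\mathbb E[X^{(j)}\mid B]\big|\ge\frac{K^{-1/d}}{2e}.$$
The first inequality and (1) give $\delta\ge K^{-2/d}/(2\pi e)$. For a deterministic scheme, $TX=\mathbb E[X\mid B]$, so the second gives $\delta\ge K^{-1/d}/(4e)$. Finally, $2\pi e<18$ and $4e<11$. ∎

### A.3 Proof of Proposition 1

The Hilbert curve $\mathcal H:[0,1]\to[0,2]^d$ maps dyadic intervals of length $2^{-dn}$ onto the dyadic cubes of depth $n$. It satisfies $|\mathcal H(t)-\mathcal H(t')|\le C_d|t-t'|^{1/d}$ (see He and Owen, 2016).

In any round, the groups thus correspond to parameter intervals with disjoint interiors, of lengths $\ell_1,\dots,\ell_K$ with $\sum_b\ell_b\le1$. The points $x_i+u_i$ in group $b$ have diameter at most $C_d(\ell_b^{1/d}+1/N)$. Since $d\ge2$, the map $\ell\mapsto\ell^{2/d}$ is concave. So, for every round $r$ and coordinate $j$,
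$$\mathbb E\,\mathrm{Var}(X^{(j)}+u_r^{(j)}\mid\Pi_r)\le V:=C_d'K^{-2/d}.\tag{4}$$
Here $u_r$ is the offset at the start of round $r$, expectations are over a uniform individual in $[Kk]$, and conditioning on $\Pi_r$ means conditioning on the group.

Fix $j$ and omit it from the notation. Use the inner product of $L^2(P)$, and put $w_r=X-\mathbb E[X\mid\Pi_r]$. For any $v$ with values in $[0,1]$, clipping does not increase the distance to $v$. Hence
$$\|u_{r+1}-v\|^2\le\|u_r-v\|^2+2\langle u_r-v,w_r\rangle+\|w_r\|^2.$$
By (4),
$$2\langle u_r,w_r\rangle+\|w_r\|^2=\mathbb E\,\mathrm{Var}(X+u_r\mid\Pi_r)-\mathbb E\,\mathrm{Var}(u_r\mid\Pi_r)\le V.$$
Summing over $r$ and using $\|u_1-v\|^2\le1/4$, we obtain
$$\Big\langle v,\frac1R\sum_rw_r\Big\rangle\le\frac V2+\frac1{8R}.$$
For the mixture scheme, $R^{-1}\sum_rw_r=X-TX$. Taking the supremum over $v$ gives $\delta\le V/2+1/(8R)\le C_dK^{-2/d}$. ∎

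### A.4 Proof of Lemma 2

Fix a group $D$, and let $n_D=k-m_D$. Since $\sum_{i\in D}A_iy_i=n_D\bar y_D$,
$$\sum_{i\in D}(1-A_i)y_i-m_D\bar y_D=\sum_{i\in D}y_i-k\bar y_D.\tag{5}$$

**Bias.** For $i\in D$, define
$$\pi_i=\mathbb E\Big[\frac{A_i}{n_D}\Big]=p_i\int_0^1\prod_{l\in D\setminus\{i\}}(1-p_lz)\,dz,$$
with $0/0=0$. The expectation of (5) is
$$\sum_{i\in D}y_i(1-k\pi_i)-k\,\mathbb P(n_D=0).$$

We expand the integral in the variables $(p_l)_{l\ne i}$ around the point where they all equal $p_i$. At that point, $k\pi_i=1-(1-p_i)^k$, and every first derivative of the integral equals $-\int_0^1z(1-p_iz)^{k-2}dz$. The pure second derivatives vanish identically. Along the segment of expansion, the mixed ones are bounded by
$$\int_0^1z^2(1-\eta z)^{k-3}dz\le\frac{2}{\eta^3k(k-1)(k-2)}.$$
Write $\bar p_D$ for the mean of $p_l$ over all of $D$. Then
$$1-k\pi_i=(1-p_i)^k+a(p_i)(\bar p_D-p_i)+\theta_{i,D},\tag{6}$$
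where
$$0\le a(p):=k^2p\int_0^1z(1-pz)^{k-2}dz\le\frac{k}{(k-1)p}\le\frac2\eta.$$
By Cauchy–Schwarz and $k\ge3$, the remainder satisfies
$$|\theta_{i,D}|\le\frac{\big(\sum_{l\in D}|p_l-p_i|\big)^2}{\eta^3(k-1)(k-2)}\le\frac3{\eta^3k}\sum_{l\in D}(p_l-p_i)^2.$$

The coefficient $a(p_i)$ in (6) does not depend on the group. Summing over groups and averaging over partitions, the linear terms therefore contribute
$$\Big|\sum_{i\le Kk}y_i\,a(p_i)\,(Tp-p)_i\Big|\le\frac{4N\Lambda(p)}\eta.$$
By (1), the remainders contribute at most
$$\frac{6N}{\eta^3}\,\mathbb E\,\mathrm{Var}(p\mid B)\le\frac{6N\Lambda(p)}{\eta^3}.$$
The terms $(1-p_i)^k$ and $k\,\mathbb P(n_D=0)$ contribute at most $2Ne^{-\eta k}$. The individuals set aside contribute at most $k$. This proves the bias bound.

**Variance.** Let $\nu=\sum_{i\in D}p_i\ge\eta k$ and $\tau=\sum_{i\in D}p_iy_i/\nu$. The sum $\sum_{i\in D}A_i(y_i-\tau)$ has mean zero and variance at most $\nu$. Chebyshev's inequality gives $\mathbb P(n_D<\nu/2)\le4/\nu$. Splitting on this event,
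$$\mathbb E(\bar y_D-\tau)^2\le\frac4{\nu^2}\,\nu+\frac4\nu\le\frac8{\eta k}.$$
The groups of one partition are independent, so the sum of (5) over a partition has variance at most $8N/\eta$. By Minkowski's inequality, so does the average over partitions. The individuals set aside add at most $\sqrt N$ to the standard deviation. Finally, $\sqrt8+1<4$. ∎

### A.5 Proof of Theorem 2

Define
$$\Phi(t)=\widehat H\big((\mathbf 1\{S_i>t\})_i\big)-\alpha m,\qquad \Psi(t)=G(t)-\alpha m,\qquad \psi(t)=\mathbb E\Psi(t).$$
All three are nonincreasing, right-continuous step functions, which we extend to $\pm\infty$ by their limits. For real $t$, we have $\hat q\le t$ if and only if $\Phi(t)\le0$.

Let $b$ be the bias bound in Lemma 2, and put $\sigma=5\sqrt{N/\eta}$. Then $|\mathbb E\Phi(t)-\psi(t)|\le b$ for all $t$. Since $\mathrm{Var}\,\Psi(t)\le N/4$, both $\Phi(t)$ and $\Psi(t)$ have standard deviation at most $\sigma$. Fix $z>0$.

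**Undercoverage.** Let $t_0=\inf\{t:\psi(t)\le b+z\}$, so that $\psi(t_0)\le b+z$. For each $t<t_0$, we have $\mathbb E\Phi(t)>z$, and so $\mathbb P(\hat q\le t)\le\sigma^2/z^2$. Letting $t\uparrow t_0$ gives $\mathbb P(\hat q<t_0)\le\sigma^2/z^2$; this is trivial if $t_0=-\infty$. On the event $\hat q\ge t_0$, we have $\Psi(\hat q)\le\Psi(t_0)$. A second application of Chebyshev's inequality gives
$$\mathbb P\{\Psi(\hat q)>b+2z\}\le2\sigma^2/z^2.\tag{7}$$

**Overcoverage.** Let $t_1=\inf\{t:\psi(t)\le-b-z\}$. Since $\psi(-\infty)\ge0$, we have $t_1\in(-\infty,\infty]$. When the scores are distinct, the jumps of $\psi$ are at most one, so $\psi(t_1)\ge-b-z-1$. If $t_1$ is finite, then $\mathbb E\Phi(t_1)\le-z$, so $\mathbb P(\hat q>t_1)\le\sigma^2/z^2$; this is trivial if $t_1=\infty$. Hence
$$\mathbb P\{\Psi(\hat q)<-b-1-2z\}\le2\sigma^2/z^2.\tag{8}$$

Integrating (7) and (8) gives $\mathbb E|\Psi(\hat q)|\le b+1+8\sigma$. Inequality (7) does not require distinct scores, and it gives the same bound for $\mathbb E\Psi(\hat q)_+$.

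It remains to bound $b$. We have $K\ge N/(2k)$. By Lemma 1 and Proposition 1,
$$\Lambda(p)\le C_{d,\beta}M\Big(\frac kN\Big)^{\beta/d}+\frac2N\sum_{i=1}^N|p_i-g(x_i)|.$$
Our choice of $k$ gives $Ne^{-\eta k}\le1$ and $k\le C_\eta\log N$. Substituting and dividing by $N$ completes the proof. ∎

### A.6 Proof of Theorem 3

We use priors on the propensity score and the scores. Under each prior the scores are distinct almost surely, and they are independent of the indicators given the propensity score. A lower bound on the average risk then implies one on the worst-case risk. Write $\bar\alpha=\min(\alpha,1-\alpha)$.

**The term $N^{-\beta/d}$.** Put $n=\lceil N^{1/d}\rceil$. Fix a smooth function $\phi$ supported in the open ball of radius $1/2$, with $|\phi|\le\phi(0)=1$. For independent uniform signs $\xi_i$, let
$$p(x)=\frac12+\varepsilon\sum_i\xi_i\,\phi\big(n(x-x_i)\big),\qquad\varepsilon=c_0n^{-\beta}.$$
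The bumps have disjoint supports. For small enough $c_0=c_0(d,\beta)\le1/4$, we have $1/4\le p\le3/4$ and $\|p\|_\beta\le1$. Moreover, $p_i=1/2+\varepsilon\xi_i$.

We consider two priors, indexed by $\pm$. Given the signs, the scores are independent. The score $S_i$ is uniform on $[1,2]$ with probability
$$\mu_i^\pm=\alpha\pm\frac{\bar\alpha\,\xi_i}{4p_i}\in[0,1],$$
and is uniform on $[0,1]$ otherwise.

After averaging over the signs, the pairs $(A_i,S_i)$ are i.i.d. Under both priors, $\mathbb P(A_i=1)=1/2$ and $\mathbb P(A_i=1,S_i>1)=\mathbb E[p_i\mu_i^\pm]=\alpha/2$. The observed data thus have the same distribution under both. On the other hand,
$$\mathbb P_\pm(S_i>1\mid A_i=0)=\alpha\pm\frac{\bar\alpha}2\,\mathbb E\Big[\frac{\xi_i}{p_i}\Big]=\alpha\mp\gamma,\qquad\gamma=\frac{2\bar\alpha\varepsilon}{1-4\varepsilon^2}\le\bar\alpha.$$

Let $\tau(t)=(1-|t-1|)_+$. Given the observed data, each missing score exceeds $t$ with probability $F_\pm(t)=F_0(t)\mp\gamma\tau(t)$. Here $F_0$ is the tail function for $\gamma=0$, and it satisfies $|F_0(t)-\alpha|\ge\bar\alpha(1-\tau(t))$. Consequently, for every $t\in[-\infty,\infty]$,
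$$|F_+(t)-\alpha|+|F_-(t)-\alpha|=2\max\{|F_0(t)-\alpha|,\ \gamma\tau(t)\}\ge\gamma.$$

Condition on the observed data and on any randomization in the rule. By Jensen's inequality, the conditional expectation of $|G(\hat q)-\alpha m|$ is at least $m|F_\pm(\hat q)-\alpha|$. Since $\mathbb Em=N/2$, one of the two priors has average risk at least $\gamma/4\ge cN^{-\beta/d}$.

**The term $N^{-1/2}$.** Take $p\equiv1/2$ and i.i.d. uniform scores. Conditionally as above, $G(\hat q)\sim\mathrm{Binomial}(m,\theta)$ for some $\theta\in[0,1]$.

If $|\theta-\alpha|\ge\bar\alpha/2$, then $\mathbb E|G-\alpha m|\ge m\bar\alpha/2\ge c_\alpha\sqrt m$. Otherwise, $\theta$ is bounded away from zero and one. For $m\ge1$, Hölder's inequality then gives
$$\mathbb E|G-\alpha m|\ge\tfrac12\,\mathbb E|G-\theta m|\ge\frac{(\mathrm{Var}\,G)^{3/2}}{2\{\mathbb E(G-\theta m)^4\}^{1/2}}\ge c_\alpha\sqrt m.$$
Since $\mathbb E\sqrt m\ge\mathbb Em/\sqrt N=\sqrt N/2$, the average risk is at least $c_\alpha N^{-1/2}/2$.

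Taking the larger of the two lower bounds proves the theorem. ∎
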